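# Zero Dynamics Policies Invariant under Optimal Control: Existence on Large Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zero dynamics policy (ZDP) prescribes the actuated coordinates of a system as a function of its $k$ unactuated coordinates. ZDPs are trained to be invariant under an optimal controller, but their existence theory is local. We prove that exactly invariant policies exist on large domains in three settings.

The main setting is a controllable single-input linear plant with real spectrum. The cost is a strictly convex function of the flat output plus a superlinear convex function of the input, which may encode hard bounds. Unless the numbers of actuated and unactuated coordinates are both odd, there is a continuous optimal ZDP whose graph is closed in the null-controllable region. No small parameter or spectral gap is assumed. The policy is defined on all of $\mathbb R^k$ if the costs are smooth with curvature between positive constants, or if the input is bounded and no eigenvalue is positive. Neither the parity condition nor the real spectrum can be dropped.

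For Lipschitz nonlinear cooperative tridiagonal plants, we obtain closed invariant graphs of every dimension under minimum-time control. For multi-input nonlinear plants whose passive dynamics are linearly stabilizable and affine in the actuated positions, with Lipschitz coefficients and no velocity coupling, sufficiently cheap quadratic control has a ZDP on any compact subset of an open, full-measure part of the stabilizable region.

## I. Introduction

Underactuated machines are often controlled through a small part of their state. A walking robot chooses its posture from the motion of its center of mass, and a tracking loop enforces that choice. Such hierarchies are widespread in locomotion [4], and they raise a basic question: can a rule that reads only the unactuated coordinates reproduce the optimal motions of the whole system?

Compton et al. [1] made this question precise with *zero dynamics policies*. They constructed a stabilizing policy near the origin, and proposed enlarging its domain by learning a graph that is invariant under optimal control. They left existence on a larger domain as future work. The same invariance is the training target in the hopping experiments of [2], and Da and Grizzle [3] assume a related injectivity property for libraries of optimal trajectories. The difficulty is that a local invariant manifold, continued backward in time, can fold over the unactuated coordinates.

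The classical way to exclude folds is to separate time scales [5]. This approach is well developed for cheap and singularly perturbed optimal control [6], [7], but it is unavailable when a saturated actuator is as slow as the passive dynamics. Our main argument counts sign changes instead. The count and its spectral theory are due to Mallet-Paret and Smith [8]; see also [9]. Brunovský [10] used the analogous zero number to show that attractors of scalar parabolic equations are graphs. We combine these ideas with the monotonicity of convex Hamiltonian systems [11]. Known invariant manifolds for particular costs include Feldbaum's time-optimal switching surfaces [13] and the self-similar solutions of Fuller's problem, counted by Borisov [12].

This paper proves that optimal ZDPs exist far from the origin. The central observation is that, for a linear chain with convex output and input costs, the states and costates form a single feedback loop with monotone links. If two extremals agree in the $k$ unactuated coordinates, their difference loses at least $k-1$ sign changes. We construct families of extremals in which this cannot happen (Theorems 1 and 2). We then treat nonlinear plants, by sign counting for minimum time (Theorem 3) and by time-scale separation for cheap quadratic costs (Theorem 4).

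## II. Preliminaries

Write the state as $x=(z,\eta)\in\mathbb R^k\times\mathbb R^{n-k}$, where the input does not enter $\dot z$. Given an optimal control problem with value function $V$, let $\mathcal X=\{V<\infty\}$.

**Definition 1.** Let $D\subset\mathbb R^k$ be an open neighborhood of the origin. A continuous map $\psi:D\to\mathbb R^{n-k}$ with $\psi(0)=0$ is an *optimal ZDP* if every point of
$$\mathcal M_\psi=\{(z,\psi(z)):z\in D\}$$
has exactly one optimal trajectory, and this trajectory stays in $\mathcal M_\psi$ and tends to the origin. The policy is *complete* if $\mathcal M_\psi$ is closed in $\mathcal X$, and *global* if $D=\mathbb R^k$.

Thus a complete policy can end only at the boundary of $\mathcal X$ or at infinity.

Our main tool concerns the cyclic linear system
$$\dot\delta_i=a_i\delta_i+b_i(t)\delta_{i+1},\qquad \delta_{i+2n}=(-1)^{n+1}\delta_i,\qquad i\in\mathbb Z. \tag{1}$$
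The coefficients are $2n$-periodic in $i$. The $b_i$ are measurable, with values in a compact interval $I\subset(0,\infty)$. When no entry vanishes, let $N(t)$ be the number of indices $i$ modulo $2n$ with $\delta_i\delta_{i+1}<0$. Then $N\equiv n+1 \pmod 2$.

**Definition 2.** A continuous $\delta$ has a *collapse of order $k$* if there are times $t_1<t_2$ and indices with $k+1\le\beta-\alpha\le 2n$ such that:

- $\delta_\alpha$ and $\delta_\beta$ have no zero on $[t_1,t_2]$;
- $\delta_{\alpha+1},\dots,\delta_\beta$ strictly alternate in sign at $t_1$ and share one strict sign at $t_2$.

A collapse survives small uniform perturbations. This will let us pass to nonsmooth costs.

**Lemma 1.** *Let $\delta\ne0$ solve (1).*

*(a) $N$ is defined outside a discrete set and is nonincreasing.*

*(b) If $k$ consecutive entries vanish at an interior time, $\delta$ has a collapse of order $k$.*

*(c) There is no such collapse if $N>2n-k$ throughout, or if $N$ varies by at most $k-2$.*

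*(d) If there is no such collapse on $[-1,1]$, then $|\delta(0)|\le C|(\delta_{m+1},\dots,\delta_{m+k})(0)|$ for every $m$. The constant depends only on the $a_i$ and $I$.*

*Proof.* Let $\alpha<\beta$ be successive indices of nonzero entries at time $t_0$. Variation of constants, applied downward from $\beta$, gives
$$\operatorname{sign}\delta_i(t)=\operatorname{sign}\big((t-t_0)^{\beta-i}\delta_\beta(t_0)\big),\qquad \alpha<i\le\beta, \tag{2}$$
for $t\neq t_0$ near $t_0$. This proves (b) and shows that zeros are isolated. If $\beta-\alpha\ge2$, the entries from $\alpha$ to $\beta$ have at least one sign change just before $t_0$ and at most one just after. Hence the count cannot increase on any run of entries whose ends do not vanish, which proves (a).

In a collapse, we may move $t_1,t_2$ slightly so that $N$ is defined at both. Then $N(t_2)\le2n-k$. The count from $\alpha$ to $\beta$ falls from at least $k$ to at most one, and the count from $\beta$ to $\alpha+2n$ does not increase. So $N$ drops by at least $k-1$, proving (c).

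If (d) failed, a sequence of normalized counterexamples would converge uniformly, with coefficients converging weak\*. The limit is a nonzero solution of (1) with $k$ consecutive zeros at time $0$. It collapses by (b), and therefore so do late terms of the sequence. ∎

The next lemma is a special case of the spectral theory in [8]. We include a proof.

**Lemma 2.** *Suppose the $b_i$ are constant and $a_{1-i}=-a_i$. The solution space splits into spectral subspaces $E_j$, with $0\le j\le2n$ and $j\equiv n+1\pmod 2$, on which $N=j$. They have dimension two, except that $E_0$ and $E_{2n}$ have dimension one. Eigenvalues belonging to larger $j$ have strictly smaller real part. The system is hyperbolic, with stable subspace $\bigoplus_{j>n}E_j$.*

*Proof.* The characteristic equation is
$$\prod_{i=1}^n(a_i^2-s^2)=-\prod_{i=1}^{2n}b_i .$$
It has no imaginary root and is symmetric under $s\mapsto-s$, so $n$ roots are stable. For fixed $\operatorname{Re}s$, the modulus of the left side increases strictly with $|\operatorname{Im}s|$. Distinct roots with equal real parts are therefore conjugate.

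Each root $\lambda$ has one eigenvector up to scale. Its real eigensolutions have constant or periodic direction, so they have a constant count $N(\lambda)$. A general solution is dominated at $+\infty$ by an eigensolution of the rightmost root present in it, and at $-\infty$ by one of the leftmost. Lemma 1(a) shows that $N(\lambda)$ is nondecreasing as $\operatorname{Re}\lambda$ decreases. It also shows that $N=j$ on the sum $E_j$ of the real generalized eigenspaces with $N(\lambda)=j$.

By Lemma 1(b,c), a nonzero solution in $E_j$ never has two consecutive zeros, so $\dim E_j\le2$. If $j=0$ or $2n$, then (2) forbids even one zero, so $\dim E_j\le1$. These upper bounds sum to $2n$, and hence are equalities. The spaces with $j>n$ carry the $n$ leftmost roots. ∎

## III. Zero Dynamics Policies for Convex Costs

Every controllable single-input linear system with real eigenvalues $a_1,\dots,a_n$ can be written as a chain
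$$\dot x_i=a_ix_i+x_{i+1}\quad(i<n),\qquad \dot x_n=a_nx_n+u. \tag{3}$$
Here $y=x_1$ is its flat output, that is, its output of relative degree $n$. Fix $1\le k<n$ and put
$$z=(x_1,\dots,x_k),\qquad \eta=(x_{k+1},\dots,x_n),\qquad \gamma=n-k .$$
Up to a linear change of $\eta$, this is an actuation decomposition in the sense of [1], for the output $x_{k+1}$ of relative degree $\gamma$. We consider
$$V(x_0)=\inf_u\int_0^\infty \ell(y)+r(u)\,dt. \tag{4}$$

**Assumption 1.** The function $\ell:\mathbb R\to[0,\infty)$ is strictly convex. The function $r:\mathbb R\to[0,\infty]$ is convex, lower semicontinuous and finite near $0$, with $r(u)/|u|\to\infty$ as $|u|\to\infty$. Both vanish at $0$.

Let $U=\{r<\infty\}$. The assumption allows saturated quadratic effort, fuel with an input bound, and an input bound alone.

**Lemma 3.** *Trajectories of finite cost tend to the origin, and each state has at most one optimal trajectory. The set $\mathcal X$ is the open convex set of states that can be steered to the origin in finite time by a bounded input with values in $U$. On $\mathcal X$, the infimum (4) is unchanged if restricted to inputs that reach the origin in finite time and take values in a compact subset of $\operatorname{int}U$.*

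*Proof.* Observability gives
$$|x(t)|\le C\int_t^{t+1}|y|+|u|\,ds. \tag{5}$$
If the cost is finite, then on the windows $[t,t+1]$ the output tends to zero in $L^1$ and the inputs are uniformly integrable. The shifted trajectories are thus precompact in $C[0,1]$. Every limit has $y\equiv0$, and hence $x\equiv0$. Uniqueness holds because $\ell$ is strictly convex and $y$ determines the trajectory.

Given an input of finite cost, stop it when the state is small, truncate it to be bounded, and finish with a small input that reaches the origin. The extra cost can be made arbitrarily small. Hence $\mathcal X$ lies in the stated null-controllable set, which is open and convex.

If $x$ is in that set, so is $x/\theta$ for $\theta<1$ close to $1$. Multiplying a bounded input for $x/\theta$ by $\theta$ gives an input for $x$ of the restricted kind, with finite and no greater cost. So the two sets agree. The convex function $V$ is continuous on them, and letting $\theta\to1$ proves the last claim. ∎

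### A. Global Existence for Regular Costs

Call the cost *regular* if $\ell$ and $r$ are smooth and $\ell''$ and $1/r''$ take values in a compact interval $I\subset(0,\infty)$. We enlarge $I$ to contain $1$ in its interior. Its length is unrestricted.

Put $g=\ell'$ and $h=(r')^{-1}$. The Pontryagin equations are (3) together with
$$\dot p_1=-a_1p_1-g(y),\qquad \dot p_i=-a_ip_i-p_{i-1}\ \ (i\ge2),\qquad u=h(-p_n).$$
For $1\le i\le n$, set
$$w_i=x_i,\qquad w_{1-i}=(-1)^ip_i,\qquad a_{1-i}=-a_i,$$
and extend by $w_{i+2n}=(-1)^{n+1}w_i$. Then $w_{n+1}=-p_n$, and for $1-n\le i\le n$ the equations become
$$\dot w_i=a_iw_i+\begin{cases}g(w_1),&i=0,\\ h(w_{n+1}),&i=n,\\ w_{i+1},&\text{otherwise.}\end{cases} \tag{6}$$
Solutions exist for all time. The difference $\delta$ of any two solves (1), with $b_0$ and $b_n$ the secant slopes of $g$ and $h$. Write $\delta x$ and $\delta p$ for the differences of states and costates.

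**Lemma 4.** *If $\delta$ is bounded on $[0,\infty)$, then for $t\ge0$*
$$(\delta x\cdot\delta p)(t)=\int_t^\infty b_0\delta_1^2+b_n\delta_{n+1}^2\,ds,\qquad |\delta(t)|\le Ce^{-ct}|\delta(0)|, \tag{7}$$
*where $C,c>0$ depend only on the plant and $I$. A solution of (6) bounded on $[0,\infty)$ is optimal, and $p(0)\in\partial V(x(0))$.*

*Proof.* The derivative of $Q=\delta x\cdot\delta p$ is minus the integrand in (7). Applying (5) to both halves of the cycle gives
$$|\delta(t)|^2\le C\big(Q(t)-Q(t+1)\big).$$
Since $Q$ is bounded and monotone, $\delta\to0$ and the identity follows. Also $|\delta|^2/C\le Q\le|\delta|^2$, so $Q$ loses a fixed fraction in each unit of time. This gives the exponential bound.

Comparison with the zero solution shows that a bounded solution tends to zero. For any trajectory $\tilde x$ of finite cost, convexity gives
$$\ell(\tilde y)+r(\tilde u)-\ell(y)-r(u)\ge-\tfrac{d}{dt}\big(p\cdot(\tilde x-x)\big).$$
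The right side integrates to $p(0)\cdot(\tilde x(0)-x(0))$. ∎

We can now construct families of extremals that never collapse.

**Lemma 5.** *Let the cost be regular. Suppose that $\gamma$ is even, or that $k$ is even and $g(s)=h(s)=s$ for large $|s|$. Then (6) has an invariant set $\mathcal L\ni0$ such that:*

*(a) its solutions tend to zero, and no difference of two has a collapse of order $k$;*

*(b) it is a Lipschitz graph over all of $\mathbb R^k$ in any $k$ consecutive coordinates, with a constant depending only on the plant and $I$.*

*If $\gamma$ is even, these graphs are smooth. The case $k=n$, $\gamma=0$ is allowed.*

*Proof.* **Case 1: $\gamma$ even.** Apply Lemma 2 to the linearization at the origin. The space $E=\bigoplus_{j>2n-k}E_j$ has dimension $k$. Its eigenvalues are stable and lie strictly to the left of all the others. The strong stable manifold theorem [19] gives a smooth local invariant manifold tangent to $E$. Let $\mathcal L$ be its continuation under the backward flow, an injectively immersed copy of $\mathbb R^k$.

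Let $\delta$ be the difference of two distinct solutions in $\mathcal L$. By tangency, $\delta(t+\cdot)/|\delta(t)|$ converges along some sequence $t\to\infty$ to a nonzero linear solution in $E$. Hence $N>2n-k$ at arbitrarily late times, and therefore at all times. Lemma 1(c) gives (a).

The same argument applies to the full stable manifold. It shows that $N\ge n+1$ for the difference of any two distinct solutions tending to zero.

**Case 2: $k$ even.** Write (6) as $\dot w=Lw+R(w)$, where $L$ has all gains equal to $1$ and $R$ is bounded. Apply Lemma 2 to $L$ and put $E=\bigoplus_{n<j<n+k}E_j$. This is a stable subspace of dimension $k$.

We proceed as in the proof of the Hartman–Grobman theorem. Let $\Gamma$ be the exponentially decaying Green's function of $L$. For $\xi\in E$, the Schauder–Tychonoff theorem gives a solution of
$$v(t)=\int_{\mathbb R}\Gamma(t-s)\,R\big(e^{Ls}\xi+v(s)\big)\,ds,$$
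bounded independently of $\xi$. Then $w_\xi=e^{Lt}\xi+v$ solves (6).

By (7), a difference of solutions that is bounded on all of $\mathbb R$ vanishes. So $w_\xi$ is the only solution at bounded distance from $e^{Lt}\xi$. Uniqueness and compactness make $\xi\mapsto w_\xi(0)$ continuous, and its image $\mathcal L$ is invariant and contains $0$. Its solutions tend to zero by Lemma 4.

For $\xi\ne\xi'$, we have $w_\xi-w_{\xi'}=e^{Lt}(\xi-\xi')+O(1)$, and the first term grows exponentially as $t\to-\infty$. The parametrization is therefore injective, and $N\le n+k-1$ at arbitrarily early times. Thus
$$n+1\le N\le n+k-1$$
at all times, and Lemma 1(c) gives (a).

**The graph property.** Let $\pi$ select $k$ consecutive coordinates. By Lemma 1(d), $\pi$ is injective on $\mathcal L$, with Lipschitz inverse. By invariance of domain, $\pi\mathcal L$ is open, so it contains a closed ball about $0$.

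Suppose $w^j$ lie in $\mathcal L$ and $\pi w^j(0)$ converges. Then $w^j$ converges to a solution $w$. By (7), there is a time $T$ at which all the $\pi w^j(T)$ lie in that ball. The part of $\mathcal L$ above the ball is compact, so $w(T)\in\mathcal L$, and hence $w(0)\in\mathcal L$. Thus $\pi\mathcal L$ is also closed, and equals $\mathbb R^k$. In Case 1 the Lipschitz bound passes to tangent vectors, so $\pi$ is a diffeomorphism. ∎

This gives a global policy. It also justifies, for these plants, the linear feedback plus feedforward used in the experiments of [1].

**Theorem 1.** *Consider (3)–(4) with a regular cost, and suppose $k$ or $\gamma$ is even. There is a global Lipschitz optimal ZDP $\psi$, which is smooth if $\gamma$ is even. Its manifold is a graph of the same regularity over any $k$ consecutive state coordinates. If $u^*(z)$ is the optimal input at $(z,\psi(z))$, then for a suitable constant gain $K$ the feedback*
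$$u=u^*(z)-K\big(\eta-\psi(z)\big)$$
*makes the origin globally exponentially stable.*

*Proof.* For even $\gamma$, project $\mathcal L$ to the state space and apply Lemma 4. For even $k$, modify $g$ and $h$ outside $[-\nu,\nu]$ so that they equal the identity far away, keeping their slopes in $I$. The resulting graphs $\mathcal L_\nu$ are uniformly Lipschitz and have a uniform decay rate. A subsequence converges to an invariant graph of decaying solutions of (6), and Lemma 4 applies again.

The function $u^*$ is Lipschitz because $\mathcal L$ is a Lipschitz graph. Put $e=\eta-\psi(z)$. The actual $\dot z$ differs from the zero dynamics only by $e_1$ in its last entry. Invariance therefore gives, almost everywhere,
$$\dot e=(A_\eta-BK)e+d,\qquad |d|\le\operatorname{Lip}(\psi)\,|e_1|,$$
where $(A_\eta,B)$ describes the last $\gamma$ equations of (3).

Let $F$ be the shift matrix, choose $K^0$ with $F-BK^0$ Hurwitz, and set $K_i=\kappa^{\gamma+1-i}K_i^0$. The variables $\tilde e_i=\kappa^{1-i}e_i$ satisfy
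$$\dot{\tilde e}=\kappa(F-BK^0)\tilde e+O(|\tilde e|),$$
uniformly in $\kappa\ge1$. So $e$ decays exponentially for large $\kappa$.

The zero dynamics are Lipschitz, and globally exponentially stable by (7). Gronwall's inequality then gives $|z(t+T)|\le\frac12|z(t)|+C\sup_{[t,t+T]}|e|$ for a fixed $T$. This proves the claim. ∎

The same count proves an infinite-horizon version of the injectivity assumed in [3].

**Corollary 1.** *Let the cost be regular and $k$ even. Two optimal trajectories with the same $\eta(0)$ and different $z(0)$ have different $z(t)$ for every $t\ge0$.*

*Proof.* By Lemma 5 in dimension $n$, both lift to decaying solutions of (6), so $N\ge n+1$. Their difference has $\gamma$ consecutive zeros at time $0$. By (2), $N\le n+k$ for $t>0$, and parity improves this to $N\le n+k-1$. Apply Lemma 1(b,c). ∎

### B. Input Bounds and Nonsmooth Costs

Under saturation the gain $b_n$ vanishes, and the constant in Lemma 1(d) is lost. The absence of collapses survives, and is enough to keep the manifold from folding.

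**Theorem 2.** *Consider (3)–(4) under Assumption 1, and suppose $k$ or $\gamma$ is even. There is a complete optimal ZDP $\psi$. If $U$ is bounded, then $\psi$ is bounded on bounded subsets of its domain. If in addition every $a_i\le0$, then $\psi$ is global.*

*Proof.* The conjugate $r^*$ is finite and convex, with minimum $0$ at $0$. Choose smooth $g_\nu,h_\nu$ that have positive derivatives, vanish at $0$, and equal the identity far away. Choose them so that their primitives $\ell_\nu,r_\nu^*$ converge locally uniformly to $\ell,r^*$.

The $g_\nu,h_\nu$ are then locally uniformly bounded. The conjugates $r_\nu$ converge to $r$ uniformly on compact subsets of $\operatorname{int}U$ [15, Theorems 7.17 and 11.34].

Lemma 5 gives global optimal ZDPs $\psi_\nu$ for these costs, with graphs $\mathcal M_\nu$. Pass to a subsequence along which the graphs converge as sets, in the Painlevé–Kuratowski sense. Let $\mathcal M$ be the intersection of the limit with $\mathcal X$. It is closed in $\mathcal X$ and contains $0$.

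**Step 1: Invariance.** By Lemma 3, $\limsup V_\nu\le V$ on $\mathcal X$. The $V_\nu$ are nonnegative and convex, so they are eventually uniformly Lipschitz near each point of $\mathcal X$. If $x_\nu\in\mathcal M_\nu$ tends to $x\in\mathcal M$, it follows that $\limsup V_\nu(x_\nu)\le V(x)$. By Lemma 4, the initial costates are bounded.

The inequality
$$r_\nu(u)\ge su-r_\nu^*(s) \tag{8}$$
shows that the optimal inputs are uniformly integrable on bounded intervals. Extract a weak $L^1_{\rm loc}$ limit; the states then converge locally uniformly. Integrate (8) with an arbitrary bounded function $s(t)$ on a bounded interval, pass to the limit, and take the supremum over $s$. This shows that the limit trajectory has cost at most $V(x)$.

It is therefore the unique optimal trajectory from $x$. As a limit of trajectories in $\mathcal M_\nu$, it stays in $\mathcal M$.

**Step 2: Injectivity.** Let $x\ne\tilde x$ be points of $\mathcal M$. The approximating solutions of (6) have bounded initial data. Along a subsequence, they converge uniformly on some $[-\tau,\tau]$.

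The limits satisfy (6) for $i\ne n$, with $g(y)$ replaced by a measurable selection $\varphi\in\partial\ell(y)$. Their difference $\delta$ has no collapse of order $k$, since a collapse would persist in the approximations.

By strict convexity, $\delta\varphi$ has the strict sign of $\delta y$ wherever $\delta y\ne0$. Since $\delta x(0)\ne0$, the function $\delta y$ does not vanish identically on $[0,\tau]$. Passing to the limit in (7) gives
$$\delta x(0)\cdot\delta p(0)\ge\int_0^\tau\delta y\,\delta\varphi\,dt>0 .$$
In particular $\delta p(0)\neq0$.

Suppose that $x$ and $\tilde x$ have the same $z$. The block of zeros containing $\delta_1(0),\dots,\delta_k(0)$ is then bounded by nonzero entries with indices
$$1-n\le\alpha\le0,\qquad k+1\le\beta\le n .$$
The equations inside this block do not involve the input, and each driving term has the strict sign of the next entry. So (2) holds and $\delta$ collapses, a contradiction. Hence $\mathcal M$ is the graph of a function $\psi$ on a set $D$.

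**Step 3: Openness and continuity.** Take $(z,\eta)\in\mathcal M$ and any small $\rho$ with $\bar B_\rho(z)\times\bar B_\rho(\eta)\subset\mathcal X$. By Step 2 and closedness, $\mathcal M$ misses the compact set $\bar B_{\rho'}(z)\times\partial B_\rho(\eta)$ for some $0<\rho'\le\rho$.

For large $\nu$, the graph $\mathcal M_\nu$ also misses this set and passes close to $(z,\eta)$. By connectedness, $\psi_\nu$ maps $\bar B_{\rho'}(z)$ into $B_\rho(\eta)$. In the limit, $\psi$ is defined on $\bar B_{\rho'}(z)$ and maps it into $\bar B_\rho(\eta)$. Thus $\psi$ is a complete optimal ZDP.

**Step 4: Bounded inputs.** Let $U$ be bounded. Suppose that $x^j\in\mathcal M$ have bounded $z^j$ and $|x^j|\to\infty$.

On any fixed compact set, $|h_\nu|\le1+\sup|U|$ for large $\nu$. An input bound gives bounds on the states and then on the costates. So, for each $j$, the limit solution $w^j$ constructed in Step 2 exists on $[-1,1]$, with input in $\overline U$. Comparing it with the zero solution, we see that $w^j$ has no collapse of order $k$ and that
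$$x^j\cdot p^j(0)\ge\int_0^1\ell(y^j)\,dt. \tag{9}$$

Define $\rho_j\to0$ by $\max_{k<i\le n}\rho_j^{i-1}|x_i^j|=1$, and put
$$v_i^j(s)=\rho_j^{i-1}w_i^j(\rho_js),\qquad 1-n\le i\le n .$$
This scaling replaces $a_i$ by $\rho_ja_i$ and $u$ by $\rho_j^nu$, and leaves the other terms unchanged. Along a subsequence, $v_1^j,\dots,v_n^j$ therefore converge locally uniformly to a polynomial $P$ and its derivatives. The degree $d$ of $P$ satisfies $k\le d<n$.

We may also assume that each remaining $v_i^j(0)$ converges in $[-\infty,\infty]$. Dividing (9) by $\rho_j$ gives
$$\sum_{i=1}^n(-1)^iv_i^j(0)\,v_{1-i}^j(0)\ \ge\int_0^{1/\rho_j}\ell(v_1^j)\,ds\longrightarrow\infty .$$
So some $v_\alpha^j(0)$ with $\alpha\le0$ diverges. Take the largest such $\alpha$.

For $\alpha<i\le0$, the $v_i^j$ converge, along a further subsequence, to iterated integrals of a selection of $\partial\ell(P)$. Consequently $|v_\alpha^j|\to\infty$ uniformly on compact sets.

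For large $|s|$, that selection has the sign of $P$ and is bounded away from zero. Let $c$ be the leading coefficient of $P$. For $\alpha<i\le d+1$ and large $|s|$, the limit of $v_i^j(s)$ has the sign of $cs^{d+1-i}$. The limit of $v^j_{d+1}$ is a nonzero constant. Hence, for large fixed $S$ and then large $j$, the solution $w^j$ collapses between $-\rho_jS$ and $\rho_jS$, with $\beta=d+1$. This contradiction shows that $\psi$ is bounded on bounded sets.

Finally, a controllable linear system with no eigenvalue in the open right half-plane is globally null controllable by arbitrarily small inputs [13]. If every $a_i\le0$, then $\mathcal X=\mathbb R^n$ and $\mathcal M$ is closed. The bound on $\psi$ makes $D$ closed as well as open, so $D=\mathbb R^k$. ∎

### C. Necessity of the Hypotheses

*Parity.* Let $k$ and $\gamma$ both be odd, and take a chain of integrators with cost $y^2+u^2$. The optimal poles satisfy $s^{2n}=-1$, so none is real. There is no invariant subspace of dimension $k$, and hence no optimal ZDP that is differentiable at the origin.

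For $k=1$ there is not even a continuous one. On a graph over $y$, a nonzero optimal trajectory has strictly monotone $y$, because it never revisits a state. Here every nonzero optimal output oscillates.

*Real spectrum.* Consider
$$\dddot y+\ddot y+\dot y=u,\qquad |u|\le1,$$
with cost $\frac12(3y^2+u^2)$, $k=1$ and $\gamma=2$. Here $\mathcal X=\mathbb R^3$. We show that no complete optimal ZDP exists.

Near the origin the optimal feedback is linear. Its poles are the stable roots of $(s^2-1)(s^4+2s^2+3)$, namely $-1$ and a complex pair with real part greater than $-1$. A positive monotone output must therefore end as $y=e^{-t}$, up to a time shift.

By the maximum principle, the branch of a ZDP over $y>0$ lies on the single extremal with $y=e^{-t}$ and $u=-e^{-t}$ for $t\ge0$. Its adjoint equation gives
$$u=-\operatorname{sat}\sigma,\qquad \sigma(t)=3\int_0^\infty\kappa(s)\,y(t+s)\,ds,$$
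where $\kappa\ge0$ is the step response of $1/(s^2+s+1)$.

If $t\le0$ and $y$ decreases on $[t,\infty)$, then $\sigma\ge\sigma(0)=1$ on $[t,0]$. There $u=-1$, and
$$\dot y=-1+\tfrac2{\sqrt3}e^{-t/2}\sin\big(\tfrac{\sqrt3}{2}t\big).$$
This is positive at $t=-\sqrt3\pi$, so the branch lies in a bounded arc. Completeness would make $D\cap[0,\infty)$ compact, which is impossible since $D$ is open.

### D. Application to the Cartpole

The cartpole linearized about the upright position is $\ddot q=u$, $\ddot\theta=\theta-u$. It has the form (3), with
$$(a_1,\dots,a_4)=(0,0,1,-1),\qquad x_1=-(q+\theta),\qquad x_2=-(\dot q+\dot\theta),\qquad x_3=-\theta .$$
For any bound on the cart acceleration and any weights on $y^2$ and $u^2$, Theorem 2 gives a complete optimal policy. It prescribes $(\theta,\dot\theta)$ from $(y,\dot y)$.

For regular costs, Theorem 1 also gives a smooth global graph over $(x_2,x_3)$. Up to sign, these are the passive momentum and the passive angle. Write the cart position on this graph as $q=\phi(x_2,x_3)$, and consider the output
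$$e=q-\phi=x_3-x_1-\phi(x_2,x_3).$$
The coefficient of $u$ in $\ddot e$ is $1-\partial\phi/\partial x_3$. If it vanished, the tangent vector with $(\delta x_2,\delta x_3)=(0,1)$ would have $\delta x_1=0$. This is impossible for a Lipschitz graph over $(x_1,x_2)$. The output thus has relative degree two on the entire state space, a global counterpart of [1, Lemma 4].

## IV. Zero Dynamics Policies for Nonlinear Plants

### A. Minimum-Time Control of Cooperative Chains

Consider
$$\dot x_i=f_i(x_{i-1},x_i,x_{i+1}),\qquad 1\le i\le n,\qquad x_{n+1}=u\in[-1,1], \tag{10}$$
where $x_0$ is absent. Assume that the $f_i$ are $C^1$ with bounded derivatives and vanish at the origin, and that
$$\partial f_i/\partial x_{i+1}>0,\qquad \partial f_i/\partial x_{i-1}\ge0 .$$
The diagonal derivatives may have either sign. An example is a balancing body with nondecreasing gravity torque and nonlinear damping, driven through actuator dynamics.

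Let $V$ be the minimum time to reach the origin, after which the input is zero. The linearization is controllable, so $\mathcal X$ is open and $V$ is locally bounded on it.

**Lemma 6.** *Let $A(t)$ be bounded, measurable and tridiagonal on $[0,T]$, with positive superdiagonal and nonnegative subdiagonal. For a nonzero solution of $\dot p=-A^\top p$, the entry $p_n$ is nonzero almost everywhere and has at most $n-1$ sign changes. Given $0<t_1<\dots<t_m<T$ with $m<n$, there is a nonzero solution with $p_i(0)=0$ for $i>m+1$ whose last entry changes sign exactly at the $t_i$.*

*Proof.* If $p_n$ vanished on a set of positive measure, the equations would successively force $p_{n-1},\dots,p_1$ to vanish almost everywhere on it. This is impossible.

Suppose first that $A$ is continuous, with both off-diagonals positive. The vector $\tilde p_i=(-1)^ip_i$ solves a system of the same kind. Schwarz's theorem [14] gives
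$$s^+(\tilde p(t))\le s^-(\tilde p(t')),\qquad t'<t.$$
Here $s^-$ counts sign changes after deleting zeros, and $s^+$ is the largest count obtainable by giving signs to the zeros.

At a zero of $p_n$ we have $s^-\le s^+-1$. So if $p_i(0)=0$ for $i>m+1$, then $p_n$ has at most $m$ zeros in $(0,T]$. These functions form a Chebyshev space of dimension $m+1$. Such a space contains a function changing sign at exactly any $m$ given interior points [16].

For general $A$, approximate in $L^1$ by matrices of this kind, normalize $|p(0)|=1$, and pass to the limit. ∎

The following result extends Feldbaum's description of linear time-optimal control.

**Theorem 3.** *For the minimum-time problem for (10) and every $1\le k<n$, there is a complete optimal ZDP over $z=(x_1,\dots,x_k)$. Its graph consists of the states steered to the origin by a bang-bang input with at most $k$ arcs.*

*Proof.* Let $\mathcal U_k$ be the set of these inputs, including the empty one, and let $\mathcal M_k$ be the set of states they steer to the origin. We allow $k=n$ for now.

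Suppose $u,\tilde u\in\mathcal U_k$ have durations $T\le\tilde T$ and start from states with the same $z$. Extend $u$ by zero. The difference $\delta=\tilde x-x$ satisfies
$$\dot\delta=A(t)\delta+b(t)(\tilde u-u)\,\mathbf e_n,\qquad \delta(\tilde T)=0,$$
where $b>0$, $A$ is as in Lemma 6, and $\mathbf e_n$ is the last basis vector.

Apply that lemma at the switching times of $\tilde u$. It gives $p$ with $p_n\tilde u>0$ almost everywhere and $p(0)\cdot\delta(0)=0$. Hence
$$\int_0^{\tilde T}p_n\,b\,(\tilde u-u)\,dt=0 .$$
The integrand is nonnegative because $|u|\le1=|\tilde u|$. So $u=\tilde u$, and the two initial states coincide.

A time-optimal input exists from every point of $\mathcal X$, by Filippov's theorem [13]. By the maximum principle and Lemma 6, it belongs to $\mathcal U_n$. The uniqueness just proved shows that every input in $\mathcal U_n$ is the unique optimal input from its initial state. Thus $\mathcal M_k$ is an invariant graph. It is closed in $\mathcal X$, because $V$ is locally bounded and inputs in $\mathcal U_k$ of bounded duration form a compact set.

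Apply the same uniqueness to the $k$-fold integrator, which is globally null controllable. It gives a bijection $\mathbb R^k\to\mathcal U_k$, continuous by compactness. Composing it with backward integration of (10) and projection to $z$ gives a continuous injection $\mathbb R^k\to\mathbb R^k$. Invariance of domain shows that $D$ is open and $\psi$ is continuous. ∎

### B. Cheap Quadratic Control

We now drop the chain structure and allow several inputs. Let $q\in\mathbb R^m$ and $\eta=(q,\dot q,\dots,q^{(\gamma-1)})$, with
$$q^{(\gamma)}=u,\qquad \dot z=f(z)+G(z)q. \tag{11}$$
Assume that $f$ and $G$ are smooth with bounded first derivatives, that $f(0)=0$, and that $(Df(0),G(0))$ is stabilizable. We use the cost
$$J_\varepsilon=\frac12\int_0^\infty|z|^2+\sum_{j=0}^\gamma\varepsilon^{2j}|q^{(j)}|^2\,dt, \tag{12}$$
which belongs to the positive definite quadratic family of [1].

The *reduced problem* treats $q$ as the input and minimizes $\frac12\int|z|^2+|q|^2$. Let $W$ be its value function. Its stabilizable region $Z_0=\{W<\infty\}$ contains the projection of $\mathcal X$ for every $\varepsilon$. Its Hamiltonian is
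$$H_0=\tfrac12|z|^2+\lambda\cdot f-\tfrac12|G^\top\lambda|^2 .$$

We use the standard stable manifold theory of such regulators [17]. The origin is hyperbolic, and its stable manifold $\Lambda$ is locally the gradient graph of a smooth solution of the Hamilton–Jacobi equation. On all of $\Lambda$, the Hamiltonian vanishes and $\lambda\cdot dz$ is the differential of the cost of the extremal. The next lemma follows the semiconcavity arguments of [18].

**Lemma 7.** *There is an open set $\mathcal R\ni0$, of full measure in $Z_0$, on which $W$ is smooth and minimizers are unique and remain in $\mathcal R$. The graph of $\nabla W$ over $\mathcal R$ is an open part of $\Lambda$. Trajectories whose initial states tend to $z_0\in\mathcal R$, and whose excess costs tend to zero, converge uniformly on $[0,\infty)$ to the minimizer from $z_0$.*

*Proof.* The growth assumptions give
$$\Big|\tfrac d{dt}\log(1+|z|^2)\Big|\le C(|z|^2+|q|^2).$$
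Trajectories of finite cost therefore tend to zero, and a small remaining cost keeps $z$ small. Completing the square identifies $W$ near the origin with the local smooth solution. Minimizers exist by weak compactness, since the dynamics are affine in $q$.

Fix a minimizer from $z_0$ and a time $T$ at which it is close to the origin. Apply its input on $[0,T]$ from nearby states, and add $W(z(T))$ to the cost. This gives a smooth upper bound for $W$ that is exact at $z_0$. By the maximum principle, its gradient $\lambda_0$ is the initial costate of an extremal in $\Lambda$. Call $(z_0,\lambda_0)$ a *minimizing pair*. In particular $Z_0$ is open, and $W$ is continuous there by weak lower semicontinuity.

A sequence of near-minimizers with initial states converging in $Z_0$ has a weak limit point, which is a minimizer. The costs converge, so the convergence is strong in $L^2$. The displayed estimate makes it uniform in $z$.

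It follows that minimizing pairs above compact sets form compact subsets of the manifold $\Lambda$. Locally, one time $T$ serves for all of them, and the upper bounds have uniform $C^2$ norms. Hence $W$ is locally Lipschitz, and the minimizing pair is unique wherever $W$ is differentiable.

Let $\mathcal R$ be the set of points with a unique minimizing pair at which $\Lambda\to\mathbb R^k$ is a local diffeomorphism. It is open by compactness, and $W$ is smooth there. It has full measure by the theorems of Rademacher and Sard.

It remains to prove invariance. Let $z_1=z(t)$ lie on the minimizer from $z_0\in\mathcal R$. Freeze its input on $[0,t]$, and let $\Phi$ and $c$ be the resulting flow map and cost. Then
$$\varphi_-=(W-c)\circ\Phi^{-1}$$
is a smooth lower bound for $W$ that is exact at $z_1$. So the minimizing pair $(z_1,\lambda_1)$ is unique.

For a nearby minimizing pair $(z,\lambda)$, subtract $\varphi_-$ from its upper bound. The result is nonnegative on a fixed ball, has bounded Hessian, and is $O(|z-z_1|^2)$ at $z$. Its gradient at $z$ is therefore $O(|z-z_1|)$, which gives
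$$|\lambda-\lambda_1|\le C|z-z_1|.$$
Minimizers starting near $z_0$ supply a whole neighborhood of $(z_1,\lambda_1)$ in $\Lambda$. Thus $\Lambda$ has no vertical tangent there, and $z_1\in\mathcal R$. ∎

Singular perturbation theory now supplies an invariant graph of extremals. The remaining task is to show that they are optimal among all trajectories.

**Theorem 4.** *Let $\mathcal K\subset\mathcal R$ be compact and let $s\ge1$ be an integer. For all sufficiently small $\varepsilon>0$, problem (11)–(12) has a $C^s$ optimal ZDP whose domain contains $\mathcal K$.*

*Proof.* Put $\chi=(q,\varepsilon\dot q,\dots,\varepsilon^{\gamma-1}q^{(\gamma-1)})$ and $v=\varepsilon^\gamma u$. Then $\varepsilon\dot\chi=F\chi+Bv$, where $(F,B)$ is a chain of integrators. Write the costate of $\chi$ as $\varepsilon\mu$. The fast Pontryagin equations are
$$\varepsilon\dot\chi=F\chi-BB^\top\mu,\qquad \varepsilon\dot\mu=-(\chi-\chi_0)-F^\top\mu,$$
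where $\chi_0=(-G(z)^\top\lambda,0,\dots,0)$.

For frozen $(z,\lambda)$, their equilibrium $(\chi_0,0)$ is hyperbolic. Its stable space is $\mu=P(\chi-\chi_0)$, where $P$ is the Riccati matrix of $(F,B)$ with unit weights. The slow flow at $\varepsilon=0$ is that of $H_0$.

Fenichel's theorem [5] continues any compact part of this normally hyperbolic equilibrium manifold to a locally invariant slow manifold. That manifold, its flow and its local stable fibers are $O(\varepsilon)$-close in $C^s$ to their limits. It contains the origin. From now on, $\chi_0(z)$ is evaluated at $\lambda=\nabla W(z)$.

**The invariant graph.** Choose an open set $O\Subset\mathcal R$ containing $\mathcal K\cup\{0\}$. By Lemma 7, the reduced minimizers from $\overline O$ fill a compact set $\mathcal K_1\subset\mathcal R$. Choose an open set $O_1$ with $\mathcal K_1\subset O_1\Subset\mathcal R$.

Compact parts of $\Lambda$ persist as parts of the stable manifold of the origin in the slow flow. We obtain a $C^s$ graph of extremals over a neighborhood of $\overline{O_1}$, on which
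$$|\chi-\chi_0(z)|+|\mu|\le C\varepsilon|z|. \tag{13}$$
Let $D$ be the forward orbit of $O$ under the induced flow. It is open and invariant, and lies within $o(1)$ of $\mathcal K_1$. Its trajectories converge exponentially, uniformly in $\varepsilon$. Let $\psi$ be the $\eta$-component of the graph over $D$.

**Optimality in a tube.** The stable fibers over the larger graph form a piece of the stable manifold of the full Hamiltonian system. This piece is $C^1$-close to
$$\{\lambda=\nabla W(z),\ \mu=P(\chi-\chi_0(z))\}.$$
It is therefore a graph over a tube
$$\mathcal T=\{z\in O_1,\ |\chi-\chi_0(z)|<\rho\},$$
with $\rho$ independent of $\varepsilon$. The cost $S$ of its extremals solves the Hamilton–Jacobi equation on $\mathcal T$. Every finite-cost trajectory that stays in $\mathcal T$ tends to zero and satisfies
$$J_\varepsilon=S(z(0),\chi(0))+\tfrac12\int_0^\infty|v+B^\top\mu(z,\chi)|^2dt .$$
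Hence the extremals on $\mathcal M_\psi$ are uniquely optimal among such trajectories.

**Competitors stay in the tube.** If a finite-cost trajectory keeps $z$ in $\mathcal R$, completing the square with $W$ gives
$$J_\varepsilon=W(z(0))+\tfrac12\int_0^\infty|\chi-\chi_0(z)|^2+|v|^2\,dt. \tag{14}$$
By (13), the extremal from a point of $\mathcal M_\psi$ costs at most $W(z(0))+C\varepsilon^2$.

Consider a competitor from the same point with no greater cost. It is $C\varepsilon^2$-optimal for the reduced problem. By Lemma 7 and compactness, its $z$ stays within $o(1)$ of $\mathcal K_1$, uniformly in the initial point. So (14) applies, and its integral is $O(\varepsilon^2)$.

Since $q$ is bounded in $L^2$, the state $z$ varies by $O(\sqrt\varepsilon)$ on any window $[t,t+\varepsilon]$. On that window, $e=\chi-\chi_0(z(t))$ satisfies $\varepsilon\dot e=Fe+Bv$. Therefore
$$|e(t)|^2\le\frac C\varepsilon\int_t^{t+\varepsilon}|e|^2+|v|^2\,dt'=O(\varepsilon).$$
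For small $\varepsilon$ the competitor stays in $\mathcal T$, and so coincides with the extremal. ∎

## V. Conclusion

We proved that exactly optimal zero dynamics policies exist on large domains for three classes of problems. For linear chains with real spectrum and convex output and input costs, a parity condition suffices at every weighting and saturation level. Nonlinear cooperative chains have complete policies of every dimension under minimum-time control. Plants of the form (11) have policies on any compact subset of an open, full-measure part of the stabilizable region, provided control is cheap enough.

The question is not settled for every system. Section III does not allow a general state cost, and Theorem 4 excludes velocity coupling and nonaffine dependence on the actuated positions. In particular, the full nonlinear cartpole with the fixed quadratic cost of [1] remains open. The examples of Section III-C show that any general answer must include structural conditions.
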